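# THE SET OF NONUNIQUENESS OF MINIMIZERS FOR INFINITE HORIZON VARIATIONAL PROBLEMS OF SWIFT–HOHENBERG TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the energy $\int(u''^2-bu'^2+\psi(u))\,dt$ on a half-line, with $(u(0),u'(0))$ prescribed. The potential is even, analytic and superquadratic, $\psi'''\ge0$ on $[0,\infty)$, and $b>0$ is such that no constant is a ground state. We prove that the minimizer is unique for all data off a finite tree, which is enclosed by the phase curve of the periodic ground state. At a point of the tree the number of minimizers equals the number of branches. For the Swift–Hohenberg energy near onset the tree is a single arc, whose asymptotic position we compute. We also count the minimizers on long finite intervals when the data at both ends avoid the tree.

## 1. Introduction

The equilibrium states of a long body made of a second-order material minimize an energy that depends on the first two derivatives of an order parameter [6, 9]. Far from the ends these states tend to be periodic. Near an end they are described by a variational problem on a half-line. This paper is concerned with whether the data at the end determine the state.

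We study the problem

$$\int_0^T f(u,u',u'')\,dt\to\min,\qquad u\in W^{2,1}([0,T]),\quad X_u(0)=x,\quad X_u(T)=y, \tag{P}$$

where $X_u=(u,u')$ is the *phase curve* of $u$, $x,y\in R^2$, and

$$f(w,p,r)=r^2-bp^2+\psi(w),\qquad b>0. \tag{1.1}$$

Denote by

$$\mu=\inf_u\ \liminf_{T\to\infty}T^{-1}\int_0^Tf(u,u',u'')\,dt$$

the least mean energy. A periodic function with mean energy $\mu$ is a *periodic minimizer*. A function $u\in W^{2,1}_{loc}([0,\infty))$ is *minimal* if $X_u$ is bounded and $u$ solves (P), with its own boundary values, on every interval $[0,T]$. Let $N(x)$ be the number of minimal functions with $X_u(0)=x$.

For a large class of integrands, Leizarowitz and Mizel [9] proved that periodic minimizers exist. Marcus and Zaslavski [11] proved that $N(x)\ge1$ and established a non-intersection property for minimal functions. Zaslavski [20] then showed that $N(x)=1$ for a Baire generic pair $(x,f)$, where $f$ ranges over a complete metric space of continuous integrands. His proof adds to $f$ a function of $(w,p)$ that vanishes along a chosen minimizer. It therefore applies to no specified integrand, and it does not locate the exceptional data.

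We describe $N$ for the integrands (1.1) themselves, under two assumptions.

**(A1)** $\psi$ is even and real analytic, $\psi'''\ge0$ on $[0,\infty)$, and $\psi(w)\ge c_1|w|^\nu-c_2$ for some $c_1,c_2>0$ and $\nu>2$.

**(A2)** $\mu<\min\psi$.

Every even quartic with positive leading coefficient satisfies (A1), whether it has one well or two. Assumption (A2) is the condition of [9] that no constant is a ground state. For fixed $\psi$ it holds for all large $b$. The main example is the Swift–Hohenberg integrand

$$f_\epsilon(w,p,r)=r^2-2p^2+(1-\epsilon)w^2+\tfrac12w^4. \tag{1.2}$$

Testing with multiples of $\cos t$ gives $\mu\le-\epsilon^2/3$ for $\epsilon>0$, so (A2) holds at least for $0<\epsilon<3+\sqrt6$.

Under (A1) and (A2) the periodic minimizer $w_*$ is unique up to translation (Proposition 4.1). Let $T_*$ be its least period, $\mathcal C$ its phase curve, and $\mathcal D$ the open region enclosed by $\mathcal C$.

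By a *finite tree* we mean a connected union of finitely many arcs that meet only at their ends and form no closed curve. The *order* of a point $x$ of a tree $K$ is the number of components of $K\setminus\{x\}$. Points of order one are *leaves*.

Our main results are the following three theorems, which are proved in Sections 5–7.

**Theorem 1.1.** *Assume (A1) and (A2). There is a finite tree $K=-K\subset\mathcal D$ with the following properties.*

*(i) If $x\notin K$, and in particular if $x$ lies on or outside $\mathcal C$, then $N(x)=1$. The minimal function solves $u''=r_*(u,u')$, where $r_*$ is a fixed real analytic function on $R^2\setminus K$.*

*(ii) If $x\in K$, then $N(x)$ equals the order of $x$ in $K$.*

*(iii) The origin belongs to $K$, and $N(0)$ is even.*

Thus $N$ is finite everywhere and exceeds two at only finitely many points. Uniqueness always fails on a set of dimension one, and it never fails for large data.

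**Theorem 1.2.** *For the integrand (1.2) and all sufficiently small $\epsilon>0$, the tree $K$ is an arc. As $\epsilon\to0$, the sets $\epsilon^{-1}K$ converge in the Hausdorff metric to the segment with endpoints $\pm(1,1)/\sqrt{12}$. In particular $N\le2$ everywhere, and the clamped end $x=0$ has exactly two minimal functions, which differ by sign.*

For comparison, $\mathcal C$ is then close to a circle of radius $2\sqrt{\epsilon/3}$.

**Theorem 1.3.** *Assume (A1) and (A2), and let $x\notin K$ and $(y_1,-y_2)\notin K$. There is a sequence $\tau_n$, with $\tau_n-nT_*$ convergent, such that for all sufficiently large $T$ problem (P) has exactly two solutions if $T\in\{\tau_n\}$ and exactly one otherwise.*

We do not treat potentials that are not even or the case $\mu=\min\psi$. We do not know whether $K$ remains an arc for (1.2) far from onset.

The main new tool is Theorem 3.1. It states that the action of an extremal between a zero and the next turning point is a strictly convex function of the squared height and the squared initial speed, once the height exceeds an explicit threshold. The reduction to monotone pieces and the variable $|u'|^{3/2}$ are taken from van den Berg and Vandervorst [2], who obtain convexity when the turning values are held fixed. Convexity in the square of the unknown is a classical device for first-order functionals and positive functions [1].

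The count of minimizers by branches follows the description of cut loci on analytic surfaces by Poincaré and Myers [15], and the use of subanalytic sets follows Buchner [4]. Cannarsa, Cheng and Fathi [5] determined the homotopy type of singular sets for Tonelli Hamiltonians. The Hamiltonian of (P) is linear in one momentum, so these results do not apply directly. Boundary layers of the Swift–Hohenberg equation, regarded as stationary solutions, were studied by Pomeau and Zaleski [17] and by Morrissey and Scheel [14], who also match two such layers across a long interval.

## 2. Preliminaries

Assumptions (A1) and (A2) are in force from now on. Put

$$W=\psi-\mu,\qquad L(w,p,r)=r^2-bp^2+W(w),$$

so that $\min W>0$. We call $\int L(u,u',u'')\,dt$ the *action* of $u$. The following facts come from [9, 10, 11, 19]; see the account in [20, Section 1 and Propositions 2.1, 2.4, 2.6–2.8].

**Proposition 2.1.** *(a) Problem (P) has a solution. For each $M$ there is $M'$ such that $|X_u|\le M'$ for all solutions with $T\ge1$ and $|x|,|y|\le M$, and for all minimal functions with $|X_u(0)|\le M$.*

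*(b) There is a continuous function $\pi:R^2\to R$ such that, for every $u$,*

$$\Gamma(s,t,u):=\int_s^tL(u,u',u'')-\pi(X_u(s))+\pi(X_u(t))\ge0.$$

*For each $x$ there is a function $u$ on $[0,\infty)$ with $X_u(0)=x$ which is perfect, that is, $X_u$ is bounded and $\Gamma(0,t,u)=0$ for all $t$. Perfect functions are minimal.*

*(c) If $u$ is minimal, then $\Gamma(0,t,u)$ is bounded.*

*(d) A periodic minimizer exists. Given one, and given $\eta>0$, there are $\delta,l>0$ such that any two points within $\delta$ of its phase curve can be joined, on any interval of length at least $l$, by a function with $\Gamma\le\eta$.*

Solutions of (P) satisfy the Euler–Lagrange equation

$$u''''+bu''+\tfrac12W'(u)=0, \tag{2.1}$$

which has the first integral

$$H=2u'u'''-u''^2+bu'^2+W(u).$$

We write $J_u=(u,u',u'',u''')$ for the *jet* of $u$, $\Phi_t$ for the local flow of (2.1) in $R^4$, and $X:R^4\to R^2$ for the projection onto the first two coordinates. For a family of solutions of (2.1) on varying intervals, integration by parts gives

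$$d\int_{t_0}^{t_1}L=\big[H\,dt-\ell\cdot dX\big]_{t_0}^{t_1},\qquad \ell=(2u'''+2bu',\,-2u''). \tag{2.2}$$

An *extremal* is a solution of (2.1) with $H=0$. At a *turning point* of an extremal, that is, a zero of $u'$, we have $u''^2=W(u)>0$.

A solution of (2.1) can be continued as long as $u$ stays bounded, and on intervals of length at least one a bound for $u$ gives a bound for $J_u$. An extremal cannot be bounded and monotone on a half-line. Otherwise its translates would converge to a constant, for which $H=W>0$.

A function is *calibrated* on an interval if $\Gamma$ vanishes on all compact subintervals. It then minimizes the action among all functions with the same boundary values on intervals of any length, so it is an extremal. Periodic functions have nonnegative action over a period, and the periodic minimizers are exactly the periodic calibrated functions.

The next proposition is the form of the non-intersection principle [11, 16] that we need.

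**Proposition 2.2.** *If $u$ is calibrated on $[t_0-\delta,t_0]$, $\tilde u$ is calibrated on $[t_1,t_1+\delta]$, and $X_u(t_0)=X_{\tilde u}(t_1)$, then $J_u(t_0)=J_{\tilde u}(t_1)$.*

**Proof.** The concatenation is calibrated and hence solves (2.1). □

## 3. A convexity result

Put

$$G(w)=wW'(w)-2W(w).$$

Then $G$ is even, $G(0)<0$, $G'(0)=0$, and $G''=wW'''\ge0$. Since $\psi$ is analytic and not quadratic, $G'$ is positive and increasing on $(0,\infty)$. So $G$ has a unique positive zero $c$. Because $(W/w^2)'=G/w^3$, for $w\ge c$ we have

$$G(w)^2=2\int_c^wGG'\,ds\le2w^3G'(w)\int_c^w\frac{G(s)}{s^3}\,ds<2wG'(w)W(w). \tag{3.1}$$

Where an extremal is strictly monotone, regard $z=|u'|^{3/2}$ as a function of $s=u$. The equation $H=0$ becomes

$$\frac{d^2z}{ds^2}=-\tfrac34\big(bz^{-1/3}+W(s)z^{-5/3}\big). \tag{3.2}$$

The right side increases with $z$. Hence *the difference of two solutions is convex wherever it is positive*.

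Moreover $z$ is concave, so it grows at most linearly and $d^2z/ds^2\le-C(1+|s|)^{-1/3}$ with $C>0$. It cannot stay positive on a half-line. By Section 2, *every monotone branch of an extremal ends at a turning point in both time directions*.

A *quarter* is an extremal $u$ on an interval $[0,l]$ with $u(0)=0$, $u'>0$ on $[0,l)$, and $u'(l)=0$. Its *height* is $h=u(l)$ and its *speed* is $v=u'(0)$.

**Theorem 3.1.** *For all $h,v>0$ there is exactly one quarter with height $h$ and speed $v$, and it depends analytically on $(h,v)$. Let $q(\xi)$ be its action as a function of $\xi=(h^2,v^2)$. The partial derivatives of $q$ are*

$$q_1=-u'''(l)/h,\qquad q_2=-u''(0)/v, \tag{3.3}$$

*and the Hessian of $q$ is positive definite whenever $h>c$.*

**Proof.** *Step 1. Existence and uniqueness.* Fix $v$. Each value $r=u''(0)$ determines $u'''(0)$ through $H=0$, and thus determines a quarter, which depends analytically on $(v,r)$. By the comparison property of (3.2), its height is strictly increasing in $r$.

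By concavity of $z$, the height tends to $0$ as $r\to-\infty$. It tends to $\infty$ as $r\to\infty$, because on a bounded $s$-interval $d^2z/ds^2$ is bounded below as long as $z\ge v^{3/2}$. So each height occurs exactly once.

*Step 2. Linearization.* Take a one-parameter family of quarters through $u$, translated so that all of them turn at time $l$. Denote the derivative in the parameter by a dot, and put

$$\eta=\dot u,\qquad\alpha=\dot h/h,\qquad\chi=\eta-\alpha u.$$

Then $\chi(l)=\chi'(l)=0$. Hence $\chi=\tau u'$ with $\tau$ analytic on $[0,l]$ and $\tau(l)=0$. Put $\omega=\tau'$ and $\phi=u'\omega$.

The linearization of $H$ is

$$M[\eta]=2u'\eta'''-2u''\eta''+2(u'''+bu')\eta'+W'(u)\eta.$$

In what follows $W,G,G'$ are evaluated at $u$. Using $H=0$ we find

$$M[u]=G,\qquad M[\tau u']=2u'\phi''-2R\omega,\qquad R:=\tfrac12(u''^2+bu'^2+3W). \tag{3.4}$$

Since $M[\eta]=0$, we have $u'\phi''=R\omega-\frac12\alpha G$. Multiplying by $\omega$ and integrating gives

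$$-\phi(0)\phi'(0)=\int_0^l\big(\phi'^2+R\omega^2-\tfrac12\alpha G\omega\big)\,dt. \tag{3.5}$$

The initial time of the quarter has derivative $-\tau(0)$ along the family. It follows that

$$\dot v=\alpha v+\phi(0),\qquad (r/v)^{\displaystyle\cdot}=\phi'(0)/v,\qquad (u'''(l)/h)^{\displaystyle\cdot}=\chi'''(l)/h. \tag{3.6}$$

If $\dot h=\dot v=0$, then $\alpha=\phi(0)=0$, and (3.5) gives $\eta=0$. Thus $\partial h/\partial r\ne0$, and the quarter depends analytically on $(h,v)$. Formula (3.3) now follows from (2.2).

*Step 3. The Hessian.* Let $\mathcal L=\partial_t^4+b\partial_t^2+\frac12W''(u)$. Then $\mathcal L\eta=0$ and $\mathcal Lu=\frac12G'$. Since $G(0)=-2W(0)$,

$$\int_0^l(u\mathcal L\chi-\chi\mathcal Lu)\,dt=\tfrac12\int_0^l(G\omega-\alpha uG')\,dt-\tau(0)W(0).$$

The left side is the increment of

$$u\chi'''-u'\chi''+u''\chi'-u'''\chi+b(u\chi'-u'\chi).$$

This expression equals $h\chi'''(l)$ at $t=l$. Because $H=0$, it equals $-v\phi'(0)+\tau(0)W(0)$ at $t=0$. Therefore

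$$h\chi'''(l)+v\phi'(0)=\tfrac12\int_0^l(G\omega-\alpha uG')\,dt. \tag{3.7}$$

By (3.3) and (3.5)–(3.7),

$$\tfrac12D^2q(\dot\xi,\dot\xi)=-\alpha\big(h\chi'''(l)+v\phi'(0)\big)-\phi(0)\phi'(0)=\int_0^lQ\,dt,$$

where

$$Q=\phi'^2+R\omega^2-\alpha G\omega+\tfrac12\alpha^2uG'.$$

*Step 4. Positivity.* Let $h>c$, and define $t_c$ by $u(t_c)=c$. On $[t_c,l]$, inequality (3.1) gives $G^2<2RuG'$. So there $Q-\phi'^2$ is a positive definite quadratic form in $(\alpha,\omega)$.

On $[0,t_c]$ put $\omega_0=(u/u')'$ and $\phi_0=u'\omega_0$. Then $\phi_0(0)=v$ and

$$\phi_0'=\frac{u(u''^2-u'u''')}{u'^2}=\frac{u(u''^2+bu'^2+W)}{2u'^2}\ge0.$$

Hence $\phi_0$ and $\omega_0$ are positive. Applying (3.4) with $u/u'$ in place of $\tau$ gives $u'\phi_0''=R\omega_0+\frac12G$. Writing $\phi=\beta\phi_0$, we obtain the identity

$$Q=\phi_0^2\beta'^2-\tfrac12G\omega_0(\alpha+\beta)^2+\Big(\beta^2\phi_0\phi_0'+\frac{\alpha^2uG}{2u'}\Big)'.$$

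We have $G\le0$ on $[0,t_c]$. The expression in parentheses vanishes at $0$ and is nonnegative at $t_c$. Hence $\int_0^{t_c}Q\,dt\ge0$.

Thus $\int_0^lQ\,dt\ge0$. Equality forces $\alpha=0$ and $\omega=0$ on $[t_c,l]$. Then $\omega\equiv0$ by analyticity, and $\dot\xi=0$. □

Call an extremal on $[t_0,\infty)$ *alternating* if its turning points form a sequence $t_0<t_1<\cdots$ tending to infinity, the values $u(t_n)$ alternate in sign, and all the heights $h_n=|u(t_n)|$ exceed $c$.

**Corollary 3.1.** *Let $u$ and $\tilde u$ be alternating extremals. Unless they agree up to sign and translation, the sequence*

$$\Delta_n=(h_n^2-\tilde h_n^2)\left(\frac{u'''(t_n)}{u(t_n)}-\frac{\tilde u'''(\tilde t_n)}{\tilde u(\tilde t_n)}\right)$$

*is strictly decreasing.*

**Proof.** Up to reflections, $u|_{[t_n,t_{n+1}]}$ consists of two quarters, with data $\xi=(h_n^2,v^2)$ and $\xi^+=(h_{n+1}^2,v^2)$. By (3.3),

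$$q_1(\xi)=\frac{u'''(t_n)}{u(t_n)},\qquad q_1(\xi^+)=-\frac{u'''(t_{n+1})}{u(t_{n+1})},\qquad q_2(\xi)+q_2(\xi^+)=0.$$

The same holds for $\tilde u$. Hence

$$\Delta_n-\Delta_{n+1}=(\xi-\tilde\xi)\cdot\big(\nabla q(\xi)-\nabla q(\tilde\xi)\big)+(\xi^+-\tilde\xi^+)\cdot\big(\nabla q(\xi^+)-\nabla q(\tilde\xi^+)\big).$$

The set $\{\xi_1>c^2,\ \xi_2>0\}$ is convex. So by Theorem 3.1 the right side is positive unless the quarters coincide. □

## 4. Auxiliary results

For the quartic potential, the symmetries in the next proposition were studied in [13].

**Proposition 4.1.** *Up to translation there is exactly one periodic minimizer $w_*$. One period consists of four reflected copies of a quarter of height $A>c$, and $G(w_*)$ has mean zero. The orbit $\gamma=J_{w_*}(R)$ is hyperbolic in $\{H=0\}$, with positive multipliers.*

**Proof.** Let $u$ be a periodic minimizer, and denote means by $\langle\cdot\rangle$. By (A2), $u$ is not constant.

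We first show that $u$ changes sign. Otherwise we may assume $u\ge0$. Put $Y=\langle u^2\rangle/\langle u\rangle$ and $\lambda=\langle u\rangle/Y\in(0,1)$. Then $u$ has the same first two moments as the measure $(1-\lambda)\delta_0+\lambda\delta_Y$.

Consider the polynomial of degree at most two that agrees with $W$ at $0$, and to first order at $Y$. Since $W'''\ge0$, it lies below $W$ on $[0,\infty)$. This and Parseval's identity give

$$\langle W(u)\rangle\ge(1-\lambda)W(0)+\lambda W(Y),\qquad\langle u''^2-bu'^2\rangle\ge-\tfrac14b^2\lambda(1-\lambda)Y^2.$$

The function $s\mapsto W(\sqrt s)$ is convex, because $(W'/w)'=G'/w^2>0$. Since $Y\cos(\sqrt{b/2}\,t)$ has nonnegative mean action, we get $\frac14b^2Y^2\le W(0)+W(Y)$. Together these inequalities give

$$\langle L(u,u',u'')\rangle\ge(1-\lambda)^2W(0)+\lambda^2W(Y)>0,$$

a contradiction.

The functions $\pm u(2t_0-t)$ are also periodic minimizers. By Proposition 2.2, $u$ is even about its turning points and odd about its zeros. So a period consists of four copies of one quarter, and at this quarter $\nabla q=0$ by (3.3).

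The mean action of $\sigma u$ is zero and stationary at $\sigma=1$. This gives $\langle G(u)\rangle=0$, so the height exceeds $c$. Uniqueness now follows from Theorem 3.1.

Finally, consider the map from one turning point to the next, taken modulo sign. By Theorem 3.1, $(h^2,v^2)$ are coordinates on its section. Their variations $a_n,b_n$ along $\gamma$ satisfy

$$q_{12}(a_n+a_{n+1})+2q_{22}b_n=0,\qquad2q_{11}a_{n+1}+q_{12}(b_n+b_{n+1})=0.$$

Each eigenvalue $\lambda$ therefore satisfies

$$q_{12}^2(\lambda+2+\lambda^{-1})=4q_{11}q_{22}>4q_{12}^2.$$

Hence $\lambda+\lambda^{-1}>2$. The product of the two eigenvalues is one, because (2.1) is Hamiltonian. □

**Proposition 4.2.** *(a) A bounded function that is calibrated on $R$ is a translate of $w_*$.*

*(b) Every minimal function $u$ is perfect, and $\operatorname{dist}(J_u(t),\gamma)\to0$ as $t\to\infty$, uniformly for $X_u(0)$ in bounded sets.*

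**Proof.** (a) Suppose that such a function $u$ is not periodic. The closure $O$ of $J_u(R)$ is compact and consists of calibrated orbits. By Proposition 2.2, $X$ is injective on $O$. In particular the phase curve of $u$ is simple.

The $\omega$-limit set of $J_u$ contains a recurrent orbit. Let $\zeta$ be its jet at a local maximum. By compactness and injectivity, there is an open segment $I$ of the axis $p=0$ around $X(\zeta)$ which the phase curves from $O$ cross only downward.

As in the Poincaré–Bendixson theorem, the Jordan curve theorem shows that the successive crossings of $I$ by $X_u$ are strictly monotone along $I$. Every point of the $\omega$-limit set over $I$ is a limit of such crossings, so there is only one such point. The recurrent orbit is therefore periodic, and $X(\zeta)=(A,0)$.

The same argument applies to the $\alpha$-limit set. So a strictly monotone two-sided sequence tends to $A$ in both directions, which is impossible.

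(b) By Proposition 2.1(c), every limit of translates $u(t_n+\cdot)$ with $t_n\to\infty$ is calibrated on $R$. By (a), $J_u$ converges to $\gamma$.

Let $u_0$ be perfect with $X_{u_0}(0)=X_u(0)$, and let $\eta>0$. For large $s$ and all sufficiently large $t$, Proposition 2.1(d) joins $X_{u_0}(s)$ to $X_u(t)$ on $[s,t]$ with $\Gamma\le\eta$. Minimality gives $\Gamma(0,t,u)\le\eta$, so $u$ is perfect.

Uniformity follows by applying (a) and Proposition 2.1(a) to limits of $u_n(t_n+\cdot)$, where the $u_n$ are perfect. □

Let $\mathcal P\subset R^4$ be the set of initial jets of minimal functions. It is closed and forward invariant. The map $X:\mathcal P\to R^2$ is proper and onto, and its fibre over $x$ has $N(x)$ points. Define

$$\mathcal P^\circ=\bigcup_{t>0}\Phi_t(\mathcal P),\qquad K=X(\mathcal P\setminus\mathcal P^\circ).$$

Let $\Lambda$ be the stable manifold of $\gamma$, with its manifold topology. It is an increasing union of embedded analytic surfaces. By Proposition 4.2(b), each compact subset of $\mathcal P$ lies in one of them. Hence $\mathcal P\subset\Lambda$, and $\Lambda$ and $R^4$ induce the same topology on $\mathcal P$. We call a point of $\Lambda$ *regular* if $X|_\Lambda$ is a local diffeomorphism there.

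**Proposition 4.3.** *For $\zeta\in\mathcal P$ and $x=X(\zeta)$ the following are equivalent:*

*(i) $\zeta\in\mathcal P^\circ$;*

*(ii) $N(x)=1$ and $\zeta$ is regular;*

*(iii) $\zeta$ is an interior point of $\mathcal P$ in $\Lambda$.*

*When they hold, $\nabla\pi(x)=\ell(\zeta)$.*

**Proof.** Assume (i). Proposition 2.2 gives $N(x)=1$. To prove regularity we use a standard argument for Mather's Lipschitz graph property [12].

Let $\zeta'\in\mathcal P$ lie over a point $x'$ near $x$, and let $k\in R^2$ be small. On $[0,1]$, add to the corresponding perfect function the cubic polynomial whose phase curve runs from $k$ to $0$. Then (2.1) and $\Gamma\ge0$ give

$$\pi(x'+k)\le\pi(x')+\ell(\zeta')\cdot k+C|k|^2,$$

with $C$ independent of $\zeta'$. The orbit of $\zeta$ is also calibrated on some interval $[-\delta,0]$. The same construction there gives

$$\pi(x+k)\ge\pi(x)+\ell(\zeta)\cdot k-C|k|^2.$$

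In particular $\nabla\pi(x)=\ell(\zeta)$. Estimating $\pi(x'+k)$ from both sides, we obtain

$$(\ell(\zeta)-\ell(\zeta'))\cdot k\le6C|x'-x|^2\quad\text{whenever }|k|=|x'-x|.$$

Thus $|\zeta'-\zeta|\le C'|x'-x|$. Such a point $\zeta'\in\Lambda$ exists over every $x'$ near $x$. So $dX$ maps $T_\zeta\Lambda$ onto $R^2$, and (ii) holds.

Assume (ii), and choose a neighborhood $U$ of $\zeta$ in $\Lambda$ on which $X$ is injective. By properness, the points of $\mathcal P$ over all $x'$ near $x$ lie in $U$. Since there is at least one over each $x'$, (iii) follows.

Finally, (iii) gives $\Phi_{-t}\zeta\in\mathcal P$ for small $t>0$, which is (i). □

It follows that $K$ is closed and that

$$X:\mathcal P^\circ\to R^2\setminus K\quad\text{is an analytic diffeomorphism.} \tag{4.1}$$

Let $r_*$ be the third component of its inverse. Both $r_*$ and $\pi$ are analytic off $K$. Since $\gamma\subset\mathcal P^\circ$, the set $K$ does not meet $\mathcal C$, and every orbit in $\Lambda$ eventually enters $\mathcal P^\circ$.

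For $\zeta=J_u(0)\in\Lambda$ put

$$S(\zeta)=\int_0^tL(u,u',u'')+\pi(X_u(t)),$$

which does not depend on $t$ once $t$ is large. The function $S$ is analytic on $\Lambda$. By (2.2) and Proposition 2.1(b),

$$dS=\ell\cdot dX,\qquad S\ge\pi\circ X,\qquad\mathcal P=\{S=\pi\circ X\}. \tag{4.2}$$

So $\mathcal P$ consists of the minimum points of $S$ on the fibres of $X|_\Lambda$.

## 5. Proof of Theorem 1.1

*Step 1. The set $K$ is contained in $\mathcal D$.* Call an alternating extremal *outer* if all its heights exceed $A$ and its jet converges to $\gamma$. We claim that an outer extremal $u$ on $[t_0,\infty)$ remains outer when it is continued backward to the preceding turning point.

We may assume $u(t_0)>0$. Apply Corollary 3.1 to $u$ and $w_*$. Since $\Delta_n\to0$, we have $\Delta_0>0$, and so $u'''(t_0)>0$.

Let $z_-$ and $z_+$ be the solutions of (3.2) given by the branches before and after $t_0$. Near $t_0$ we have $|u''|>|u''(t_0)|$ on the first branch and $|u''|<|u''(t_0)|$ on the second. Hence $z_->z_+$ just below $s=h_0$.

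The difference $z_--z_+$ vanishes at $h_0$ and is convex while positive, so it increases as $s$ decreases. The backward branch therefore passes the level $-h_1$ with nonzero speed. It ends at a turning point of height greater than $h_1>A$. This proves the claim.

Now let $u$ be a minimal function starting outside $\mathcal C$. By Proposition 2.2 its phase curve never meets $\mathcal C$. By Proposition 4.2 it is outer on some half-line. Applying the claim finitely many times, we see that *$u$ is the restriction of an outer extremal that starts at a time $t_0<0$*. We denote this extension by $u$ as well.

Let $\tilde u$ be a minimal function starting at $X_u(t_0)$. This point lies on the axis $p=0$ and outside $\mathcal C$, so $\tilde u$ is outer by what we have just shown. For the pair $u,\tilde u$ we have $\Delta_0=0=\lim\Delta_n$. Corollary 3.1 gives $\tilde u=u(t_0+\cdot)$. Thus $J_u(0)\in\mathcal P^\circ$, and $X_u(0)\notin K$.

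So $K$ is a compact subset of $\mathcal D$. Together with Proposition 4.3 and (4.1), this proves (i).

*Step 2. The number $N(x)$ is finite.* The curve $F_x=\{H=0\}\cap X^{-1}(x)$ is a parabola if $x_2\ne0$ and a pair of parallel lines if $x_2=0$.

Suppose that the compact set $\mathcal P\cap F_x$ has an accumulation point $\zeta$. By analyticity, $F_x$ lies in $\Lambda$ near $\zeta$. By (4.2), $S$ is constant on this piece of $F_x$, which therefore lies in $\mathcal P$. So the set of accumulation points is nonempty, compact and open in $F_x$. This is impossible, because $F_x$ has no compact component.

*Step 3. The set $K$ is contractible.* The surface $\Lambda\setminus\gamma$ has two components. Let $\Lambda^-$ be the one that projects into $\mathcal D$ near $\gamma$. Phase curves of minimal functions do not cross $\mathcal C$, so $\mathcal P\cap X^{-1}(\mathcal D)=\mathcal P\cap\Lambda^-$.

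Near $\gamma$, choose a closed curve in $\Lambda^-\cap\mathcal P^\circ$ that meets each orbit of $\Lambda^-$ once and transversally. For $\theta$ on this curve,

$$\{t:\Phi_t\theta\in\mathcal P\}=[t(\theta),\infty),$$

where $t(\theta)$ is finite by Proposition 4.2(a). The function $t(\theta)$ is lower semicontinuous because $\mathcal P$ is closed. It is upper semicontinuous because $\mathcal P^\circ$ is open in $\Lambda$. Hence $\Sigma=\mathcal P\setminus\mathcal P^\circ$ is a topological circle.

Consider the map

$$\Theta:\Sigma\times[0,\infty)\to\mathcal D,\qquad\Theta(\zeta,t)=X(\Phi_t\zeta).$$

It is continuous, proper and onto. It maps $\Sigma\times(0,\infty)$ homeomorphically onto $\mathcal D\setminus K$, and it maps $\Sigma\times\{0\}$ onto $K$. Since $\Theta$ is a quotient map, the homotopy $(\zeta,t)\mapsto(\zeta,st)$, $0\le s\le1$, descends to $\mathcal D$. Thus $K$ is a deformation retract of the disc $\mathcal D$.

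*Step 4. The set $K$ is a finite tree.* We use two standard facts [3]. Bounded subanalytic sets are stable under differences, closures and projections. A compact subanalytic subset of the plane with empty interior is a finite graph.

Let $B$ be a closed disc containing $\overline{\mathcal D}$ in its interior. Choose a compact semianalytic set $V\subset\Lambda$ containing $\mathcal P\cap X^{-1}(B)$. By (4.2),

$$\mathcal P\cap X^{-1}(B)=\{\zeta\in V:\ X\zeta\in B,\ \ S(\zeta)\le S(\zeta')\text{ for all }\zeta'\in V\text{ with }X\zeta'=X\zeta\}.$$

This set is subanalytic. Hence so are $\Sigma$, which is the boundary of $\mathcal P$ in $\Lambda$, and $K=X(\Sigma)$.

Every point of $K$ is a limit of points of $X(\mathcal P^\circ)$, so $K$ has empty interior. It is therefore a contractible finite graph. It is not a single point, by Step 2 and because $\Sigma$ is infinite.

*Step 5. The number of minimizers.* Let $x\in K$ have order $d$. Then $x$ has a nested base of neighborhoods, each of which is cut by $K$ into $d$ sectors.

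On the other hand, $\Theta^{-1}(x)$ consists of $N(x)$ points of $\Sigma\times\{0\}$. Surround them by small disjoint half-discs. By properness, the union of these half-discs contains the preimage of a neighborhood of $x$.

Sectors and open half-discs are connected, and $\Theta$ is a homeomorphism off $K$. So every sufficiently small sector lies in the image of exactly one half-disc, and every sufficiently small open half-disc is mapped into exactly one sector. These two correspondences are inverse to each other. Hence $N(x)=d$, which is (ii).

The map $u\mapsto-u$ preserves minimality, so $K=-K$. It has no fixed point among minimal functions, because $u\equiv0$ is not an extremal. So $N(0)$ is even and $0\in K$. Theorem 1.1 is proved. □

## 6. Proof of Theorem 1.2

Put $\delta=\sqrt\epsilon$ and $m=-\mu/\epsilon^2$. We have

$$f_\epsilon(u,u',u'')=(u''+u)^2-2(uu')'-\epsilon u^2+\tfrac12u^4.$$

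Together with the bound after (1.2), this gives $\frac13\le m\le\frac12$. Also $G(w)=w^4-2m\epsilon^2$, so $c\le\delta$.

*Step 1. The stable manifold.* Let $g=u''+u$, and define complex variables $a=a_1+ia_2$ and $B=B_1+iB_2$ by

$$u-iu'=\delta a,\qquad g-ig'=i\delta^2B.$$

Equation (2.1) becomes

$$a'=ia+i\delta B_2,\qquad B'=iB-\delta(a_1-a_1^3).$$

Where $a+B\ne0$, let $\vartheta=\arg(a+B)$ and write

$$a=(\rho+i\delta k)e^{i\vartheta},\qquad B=(\sigma-i\delta k)e^{i\vartheta}.$$

Then

$$\delta^{-4}H=2k(\rho+\sigma)+m-B_2^2-a_1^2+\tfrac12a_1^4. \tag{6.1}$$

On compact subsets of $\{\rho+\sigma>0\}$ and for small $\delta$, the equation $H=0$ has a solution $k$ that is analytic in $(\rho,\sigma,\vartheta,\delta,m)$. On this part of $\{H=0\}$ we have $\vartheta'=1+O(\delta)$ and

$$\frac{d\rho}{d\vartheta}=\delta\sigma\sin^2\vartheta+O(\delta^2),\qquad\frac{d\sigma}{d\vartheta}=\delta(\rho^3\cos^4\vartheta-\rho\cos^2\vartheta)+O(\delta^2).$$

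The averaged vector field $(\frac12\sigma,\ \frac38\rho^3-\frac12\rho)$ has a saddle at $(2/\sqrt3,0)$. Its stable manifold contains the arc

$$\sigma=\sqrt{3/8}\,\big(\tfrac43-\rho^2\big),\qquad-\tfrac14\le\rho\le\tfrac32, \tag{6.2}$$

on which $\rho+\sigma>0$.

We apply the averaging theorem for hyperbolic equilibria ([8, Theorem 4.1.1]; see [7] for convergence of invariant manifolds with derivatives). It gives a hyperbolic solution, $2\pi$-periodic in $\vartheta$, within $O(\delta)$ of the saddle. The stable manifold of this solution contains a graph $\sigma=\sigma_\delta(\rho,\vartheta)$ over $[-\frac14,\frac32]\times R/2\pi Z$. The graph converges to (6.2) in every $C^j$, uniformly in $m$.

The periodic solution is an alternating extremal, since its heights are $\delta(2/\sqrt3+O(\delta))>c$. When it is compared with $w_*$, the sequence $\Delta_n$ is periodic. By Corollary 3.1 it is a translate of $w_*$. So the graph is a piece of $\Lambda$, and $\langle G(w_*)\rangle=0$ gives

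$$m\to\tfrac12\cdot\tfrac38\cdot\tfrac{16}9=\tfrac13.$$

Let $k_\delta(\rho,\vartheta)$ be the restriction of $k$ to the graph. These functions converge in every $C^j$. By (6.1) and (6.2),

$$\sigma_\delta(0,\vartheta)\to\sigma_0:=\sqrt{2/3},\qquad k_\delta(0,\vartheta)\to-\kappa\cos2\vartheta,\qquad\kappa:=1/\sqrt{24}.$$

*Step 2. The sets $\epsilon^{-1}K$ are uniformly bounded.* Identify $x\in R^2$ with $x_1-ix_2$ and put $\rho=\delta s$. On the graph we have $X=\epsilon Z_\delta$, where

$$Z_\delta(s,\vartheta)=\big(s+ik_\delta(\delta s,\vartheta)\big)e^{i\vartheta}.$$

The Jacobian of $Z_\delta$ is $s+\partial_\vartheta k_\delta+\delta k_\delta\partial_\rho k_\delta$. So for some $M$ independent of $\delta$, it is positive for $s\ge M$ and negative for $s\le-M$.

For $M$ large and $\delta$ small, $Z_\delta$ is also injective on $\{s\ge M\}$. Indeed, $\log Z_\delta$ differs from $\log s+i\vartheta$ by a function that is periodic in $\vartheta$ and has derivative $O(M^{-1}+\delta)$ in $(\log s,\vartheta)$.

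Follow an orbit in $\mathcal P\cap\Lambda^-$ backward from a neighborhood of $\gamma$. By Proposition 4.3, the Jacobian stays positive as long as the orbit is in $\mathcal P^\circ$. So $\mathcal P\cap\Lambda^-$ lies in the part $s>-M$ of the graph.

Since $|Z_\delta|=|s|+O(1)$, the points of $\mathcal P$ over $x\in\mathcal D$ have $s\ge M$ when $|x|/\epsilon$ is large. There is then only one such point, and it is regular. Hence $x\notin K$.

*Step 3. The limit problem.* For bounded $s$, the maps $Z_\delta$ converge in every $C^j$ to

$$Z_0=(s-i\kappa\cos2\vartheta)e^{i\vartheta}.$$

By (4.2),

$$d(S-2uu')=2(g'\,du-g\,du')=-2\epsilon^2\operatorname{Re}(\bar B\,dZ_\delta).$$

So, after adding constants, the functions $\Psi_\delta=(2uu'-S)/(2\sigma_0\epsilon^2)$ converge to

$$\Psi_0=s+\tfrac12\kappa\sin2\vartheta.$$

The points of $\mathcal P$ maximize $\Psi_\delta$ on the fibres of $Z_\delta$.

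The fibre of $Z_0$ over a point $Z$ corresponds to the critical points of

$$F(\vartheta)=\operatorname{Re}(Ze^{-i\vartheta})+\tfrac12\kappa\sin2\vartheta.$$

At these points $F=\Psi_0$, and $-F''$ is the Jacobian of $Z_0$.

Regard $n=e^{i(\vartheta-\pi/4)}$ and $\tilde Z=Ze^{-i\pi/4}$ as vectors in $R^2$. Then $F=\tilde Z\cdot n+\kappa n_1^2-\kappa/2$. At a critical point, $\tilde Z+(2\kappa n_1,0)=2\lambda n$ for some $\lambda$, and for every unit vector $n'$

$$F(n)-F(n')=(\lambda-\kappa)(n_1-n_1')^2+\lambda(n_2-n_2')^2.$$

Thus a global maximum has $\lambda\ge\kappa$. If $\lambda>\kappa$, it is unique and nondegenerate. If $\lambda=\kappa$, then $\tilde Z=(0,2\kappa n_2)$, so $Z$ lies on the segment

$$I=[-2\kappa,2\kappa]\,e^{-i\pi/4}.$$

This is the segment in the statement of the theorem.

Suppose that $\epsilon\to0$ and $x_\epsilon/\epsilon\to Z\notin I$. The nondegenerate maximum over $Z$ persists as a point of the fibre over $x_\epsilon$. Comparing values of $\Psi_\delta$, we see that all points of $\mathcal P$ over $x_\epsilon$ converge to this maximum. On a fixed neighborhood of it $Z_\delta$ is a diffeomorphism. By Proposition 4.3, $x_\epsilon\notin K$ for small $\epsilon$. Hence *all limit points of $\epsilon^{-1}K$ lie in $I$*.

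*Step 4. The leaves.* Over a leaf of $K$ there is a single point $\zeta$ of $\mathcal P$. It is not regular, by Proposition 4.3. Since $X|_{\mathcal P}$ is proper and onto, every neighborhood of $\zeta$ in $\Lambda$ covers a neighborhood of the leaf. So $\zeta$ is not a fold point of $Z_\delta$.

The critical set of $Z_\delta$ is a regular curve $s=s_\delta(\vartheta)$, and $s_\delta\to-2\kappa\sin2\vartheta$ in $C^2$. A point of this curve is a fold unless the derivative of $Z_\delta$ along the curve vanishes there. We have

$$e^{-i\vartheta}\frac d{d\vartheta}Z_\delta(s_\delta(\vartheta),\vartheta)\to-3\kappa\cos2\vartheta\quad\text{in }C^1.$$

So there is at most one non-fold critical point near each of the four zeros of $\cos2\vartheta$, and there are no others.

The zeros $\vartheta=\pi/4$ and $5\pi/4$ correspond to $Z=\mp2\kappa e^{i\pi/4}\notin I$, and are excluded by Step 3. The other two correspond to the endpoints of $I$. Thus the tree $K$ has at most two leaves and is an arc. Its ends, divided by $\epsilon$, converge to the two ends of $I$. Since $K$ is connected, Hausdorff convergence follows from Steps 2 and 3. The remaining assertions follow from Theorem 1.1. □

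## 7. Proof of Theorem 1.3

Put $\bar y=(y_1,-y_2)$. Let $u_-$ and $u_+$ be the minimal functions starting at $x$ and $\bar y$.

*Step 1. Localization of the solutions.* Let $u_T$ solve (P), and let $T\to\infty$. We build a competitor from three pieces: $u_-$ up to a late maximum, a connection given by Proposition 2.1(d), and the time reversal of $u_+$ up to a late maximum. This gives

$$\limsup_{T\to\infty}\int_0^TL(u_T,u_T',u_T'')\le\pi(x)+\pi(\bar y)-2\pi(A,0). \tag{7.1}$$

In particular $\Gamma(0,T,u_T)$ is bounded. So the middle third of $[0,T]$ contains an interval of length $\sqrt T$ on which $\Gamma\to0$. By Propositions 2.1(a) and 4.2(a), this interval contains a local maximum $t_T$ with $\operatorname{dist}(J_{u_T}(t_T),\gamma)\to0$.

The action of $u_T$ equals

$$\pi(x)+\pi(\bar y)-2\pi(X_{u_T}(t_T))+\Gamma(0,t_T,u_T)+\Gamma(0,T-t_T,u_T(T-\cdot)).$$

By (7.1) the last two terms tend to zero. Since $N(x)=N(\bar y)=1$, it follows that $u_T\to u_-$ and $u_T(T-\cdot)\to u_+$ locally, with all derivatives. In particular $H(u_T)\to0$. By Proposition 4.2(a), $J_{u_T}(t)$ approaches $\gamma$ whenever both $t$ and $T-t$ tend to infinity.

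*Step 2. The candidates.* For small $E$, consider the return map on $\{u'=0,\ H=-E\}$ near the maximum of $w_*$. It has a saddle point, which corresponds to a periodic solution $w_E$. Choose coordinates $(\xi,\eta)$, analytic also in $E$, in which the local stable and unstable manifolds are $\eta=0$ and $\xi=0$.

We use Shilnikov's boundary value problem [18] in a small complex polydisc $|\xi|,|\eta|\le\varrho$, $|E|\le E_0$. By the contraction principle, for every $n$ and all prescribed $\xi_0,\eta_n$ there is exactly one orbit $(\xi_j,\eta_j)_{j=0}^n$ in the polydisc. It is holomorphic in the data, and for some $\lambda<1$

$$|\xi_j|\le\varrho\lambda^j,\qquad|\eta_j|\le\varrho\lambda^{n-j}. \tag{7.2}$$

The jets over $x$ with $H=-E$ near $J_{u_-}(0)$ form a curve. The flow carries this curve into the section at a fixed late maximum of $u_-$. Since $J_{u_-}(0)$ is regular, the image is transversal to the stable manifold. It is therefore a graph $\xi=g_-(\eta,E)$ for small $\eta$ and $E$, with $|g_-|<\varrho/2$. In the same way the condition $X_u(T)=y$ gives a graph $\eta=g_+(\xi,E)$.

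By (7.2) and Cauchy's estimates, for large $n$ the equations

$$\xi_0=g_-(\eta_0,E),\qquad\eta_n=g_+(\xi_n,E)$$

define a contraction in $(\xi_0,\eta_n)$, and so have exactly one solution. For real $E$ it gives a solution $u_{n,E}$ of (2.1) with boundary values $x,y$, on an interval of some length $T_n(E)$. By Step 1, for large $T$ every solution of (P) is some $u_{n,E}$, with $n\to\infty$ and $E\to0$ as $T\to\infty$.

*Step 3. Their actions.* Let $S_n(E)$ be the integral of $L+E$ along $u_{n,E}$, and let $s(E)$ be its integral over one period of $w_E$. By (2.2), $S_n'=T_n$, and $s'(E)$ is the period of $w_E$. Thus $s(0)=0$ and $s'(0)=T_*$.

By (7.2), the points $(\xi_j,\eta_j)$ with $j\le n/2$ lie within $O(\lambda^{n/2})$ of the forward orbit of $(g_-(0,E),0)$. The remaining points are equally close to the backward orbit of $(0,g_+(0,E))$. Both orbits converge geometrically to the saddle. Summing over the returns, we obtain a holomorphic function $\beta$ and a number $\lambda_1<1$ such that

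$$S_n(E)=ns(E)+\beta(E)+O(\lambda_1^n). \tag{7.3}$$

This holds on a complex disc, so it may be differentiated.

We claim that $D:=-s''(0)>0$. Off $K$, the relations $\nabla\pi=\ell$ and $H=0$ give

$$L(w,p,r)+\nabla\pi(w,p)\cdot(p,r)=(r-r_*(w,p))^2.$$

Integrating over a period of $w_E$ yields

$$\tfrac12DE^2+O(E^3)=s(E)-Es'(E)=\int\big(w_E''-r_*(w_E,w_E')\big)^2dt.$$

So $D\ge0$. If $D=0$, the function $w_E''-r_*(w_E,w_E')$, which is analytic in $(t,E)$, is $O(E^2)$ together with its time derivative. Then $J_{w_E}$ is within $O(E^2)$ of $\Lambda\subset\{H=0\}$. This contradicts $H(w_E)=-E$.

*Step 4. Comparison.* After decreasing $E_0$, we have $T_n'(E)\le-nD/2$ for large $n$. So for given $n$ and $T$ there is at most one value $E=E_n(T)$ with $T_n(E)=T$. Let $a_n(T)$ be the action of the corresponding candidate. By (2.2), $a_n'(T)=-E_n(T)$. Hence (7.3) gives

$$a_n(T)=\beta(0)+(1+o(1))\frac{(T-T_n(0))^2}{2nD}+O(\lambda_1^n) \tag{7.4}$$

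as $n\to\infty$ and $E_n(T)\to0$. In this limit $T/n\to T_*$. Moreover $T_n(0)=nT_*+\beta'(0)+o(1)$.

Let $T\in[T_n(0),T_{n+1}(0)]$ with $n$ large. The candidates with indices $n$ and $n+1$ both exist. For one of these indices $j$ we have $|T-T_j(0)|\le T_*/2+o(1)$. For every index other than $n$ and $n+1$ this distance is at least $T_*-o(1)$. By (7.4), only the candidates $n$ and $n+1$ can solve (P).

On this interval $E_n\le0\le E_{n+1}$, and the two never vanish together. So the two candidates are distinct, and $a_n-a_{n+1}$ is strictly increasing. By (7.4) this difference is negative at the left end and positive at the right end. Its only zero is

$$\tau_n=nT_*+\beta'(0)+\tfrac12T_*+o(1).$$

Problem (P) has two solutions at $T=\tau_n$ and one at every other point of the interval. Theorem 1.3 is proved. □
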